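# Opinion dynamics with a self-written collective memory: a sharp capture threshold and an exact solution at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society remembers its own reactions to the news, and these reactions are shaped by what it already remembers. Storage capacities of Hopfield-like models are normally computed with this loop cut, by copying each item exactly into the couplings. We close the loop in the model of Boschi, Cammarota and Kühn. We take noiseless dynamics, an error-function response, random binary news of strength $I\ge1$, and opinions that settle between updates of the couplings. At small but extensive load we prove that there is a sharp threshold $W_c(I)$ for the imprint left by an item. While all imprints stay below it by a fixed margin, a society of $N$ agents follows the news for a time exponential in $N$. A single item above it by a fixed margin then determines the opinions of almost all agents for ever. For equal imprints below the threshold we find the storage capacity to leading order in the load, and we solve the stationary state exactly at every sufficiently small load.

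*Keywords:* Opinion dynamics, Collective memory, Hebbian plasticity, Random matrices

## 1. Introduction

People meet the news with opinions and relationships formed by earlier news. Their reactions change those relationships, and so affect how the next event is received. This feedback may leave a society with a rich memory that is constantly renewed. It may also let one event take over, so that everything which follows is read in its light. Statistical physics offers many models of opinion formation [1], including models in which ties follow past agreement [2], and it is natural to ask them which outcome occurs.

Boschi, Cammarota and Kühn [3] introduced a model in which this feedback produces a collective memory of Hopfield type [5]. In [4] they exposed it to an infinite history of news and used replicas to compute how many items it retains. Their calculation takes the news to be so strong that opinions reproduce it exactly, which removes the feedback. The classical theories of Hopfield networks [6] and of forgetful memories [7–10], and the rigorous results in [11, 12], likewise take the stored patterns to be independent of the couplings.

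The danger of the feedback is known in neuroscience as synaptic runaway [13, 14], and it has been argued that learning needs inputs strong enough to override the recurrent connections [15]. Dong and Hopfield [16] found a Lyapunov function for coupled states and synapses. Dynamical mean-field theories [17, 18] follow such systems over times that do not grow with $N$. To our knowledge, there is neither a stability theorem nor an exact solution for a nonlinear recurrent network that has stored a number of its own responses proportional to $N$.

In this paper we obtain both, for the noiseless model with opinions that settle between updates, at small load. The main difficulty is that every stored pattern depends on all the earlier ones, and even tiny distortions would destroy the memory if they shared a direction. We show that they do not. We then show that the couplings, although far from independent, are delocalized enough for a universality theorem of Dudeja, Lu and Sen [19, 20] to determine the response to the next item. This closes the equations.

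Sec. 2 defines the model. Sec. 3 gives the threshold between an open and a captured society for a heterogeneous history. Sec. 4 describes the open society through its storage capacity (Sec. 4.1) and its exact stationary state (Sec. 4.2). The proofs are in the appendices.

## 2. The model

Each of $N$ agents has a preference $u_i$ and expresses the opinion $v_i=g(u_i)$, with $g=\operatorname{erf}$. The news items $\xi^1,\xi^2,\dots$ are independent and uniform on $\{-1,1\}^N$, and have strength $I\ge 1$. While item $k$ is presented,

$$\dot u=-u+J^{k-1}g(u)+I\xi^k,\qquad u(0)=u^{k-1}. \tag{1}$$

The couplings are symmetric, so every accumulation point of the trajectory is an equilibrium [5]. Let $u^k$ be such a point, measurably chosen, and put $v^k=g(u^k)$. The couplings then record the opinions actually expressed:

$$K^k=\rho_kK^{k-1}+\frac{w_k}{N}v^k(v^k)^{\mathsf T},\qquad \rho_k=1-\frac{w_k}{J_0N},\qquad J^k=K^k-\operatorname{diag}K^k . \tag{2}$$

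We start from $K^0=0$ and $u^0=0$. The weights $w_k$ lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$, and $J_0>0$ does not depend on $N$.

Eq. (2) is the learning rule of [4], with forgetting rate $\gamma_0/N$, integrated over an item of duration $\Delta_k$. Thus $w_k\simeq J_0\gamma_0\Delta_k$. As in [4], opinions are treated as constant in this integral, and we also hold the couplings fixed while the opinions settle. We drop the assumption $v^k=\xi^k$.

Iterating (2) gives

$$K^n=\frac1N\sum_{k\le n}p_{nk}\,v^k(v^k)^{\mathsf T},\qquad p_{nk}=w_k\rho_{k+1}\cdots\rho_n,\qquad \frac1N\sum_{k\le n}p_{nk}\le\min\Big(J_0,\frac{w_+n}{N}\Big). \tag{3}$$

We call the last sum the *load*. A small fixed $J_0$ gives a small load, while the number of items within memory range remains proportional to $N$.

Without social pressure the response to item $k$ would be $a\xi^k$, where $a=g(I)$, and the couplings would be given by the Hebbian matrix

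$$H^n=\frac{a^2}{N}\sum_{k\le n}p_{nk}\,\xi^k(\xi^k)^{\mathsf T}.$$

We call $W_k=a^2w_k$ the *imprint* of item $k$.

For vectors, $|x|$ is the Euclidean norm, $\|x\|=|x|/\sqrt N$ and $\langle x,y\rangle=x\cdot y/N$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

## 3. A heterogeneous history: open and captured societies

Suppose that an old item $\xi$ exerts a social pressure $x\xi$ when a new one arrives. The new item supports the old opinion of half of the agents and opposes that of the other half. The overlap of the opinions with $\xi$ is then

$$\phi(x)=\tfrac12\,[g(x+I)+g(x-I)].$$

An item of imprint $W$ can sustain this pressure if $x=W\phi(x)$. This suggests the critical imprint

$$W_c(I)=\min_{x>0}\frac{x}{\phi(x)}. \tag{4}$$

For example, $W_c(2)\approx3.2$ and $W_c(10)\approx11.7$. This argument involves only two items. Our first result is that the same number governs an exponentially long history.

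**Theorem 1.** *Fix $I\ge1$, $w_\pm$, a margin $\eta>0$ and an accuracy $\delta>0$. There are $\varepsilon,c>0$ such that the following holds for every $J_0>0$ and all large $N$. Let $s\le e^{cN}$ satisfy $\min(J_0,w_+s/N)\le\varepsilon$, and let $(w_k)$ be any deterministic sequence in $[w_-,w_+]$ with $W_k\le W_c-\eta$ for all $k<s$. Then, with probability at least $1-e^{-cN}$:*

*(a) (Open society.) For every $k\le s$, Eq. (1) has exactly one equilibrium, and*
$$\|u^k-I\xi^k\|\le\delta,\qquad \|J^{k-1}-H^{k-1}\|\le\delta .$$

*(b) (Capture.) If $W_s\ge W_c+\eta$, then at least $(1-\delta)N$ agents satisfy $\xi^s_iv^k_i>0$ for all $k\ge s$.*

Part (b) has no time limit. Once an item survives its successor, each later item prolongs the agreement it created and strengthens the ties that sustain it.

For equal imprints $W$, the theorem gives a phase transition. If $W<W_c$ and $J_0$ is small, the society stays open for exponentially many items. If $W>W_c$, the first item captures it, whatever the value of $J_0$. For random durations we obtain the following.

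**Corollary.** *Let $I\ge1$ and $J_0>0$ be arbitrary. Let the weights be i.i.d. in $[w_-,w_+]$ and independent of the news, with $\mathbb P(W_k=W_c)=0$ and $\mathbb P(W_k>W_c)>0$. Let $s$ be the first index with $W_s>W_c$. For every $\delta>0$, the conclusions of (a) and (b) hold with probability tending to one as $N\to\infty$.*

*Proof.* With probability as close to one as we wish, $s$ is bounded and $W_1,\dots,W_s$ are at a fixed distance from $W_c$. Condition on the weights and apply Theorem 1, noting that $w_+s/N\to0$. ∎

The capture time is therefore geometric and independent of $N$. A small average imprint gives no protection, since the outcome is decided by the largest one. The simulations of the extensive regime in [4] have $I=10$ and $W\approx3$, well below $W_c$. An item lasting four times as long would be above it.

## 4. Extensively many items and the stationary state of an open society

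In this section all items have the same weight $w$, with $W=a^2w<W_c$. We write $\rho=1-w/(J_0N)$.

### 4.1. Storage capacity

As in [4], we test the memory at time $n$ by switching off the news and running $\dot u=-u+J^ng(u)$. Suppose that $Wg'(0)>1$. Define $x_*>0$, $W_*$ and $\alpha_c$ by

$$Wg'(x_*)=1,\qquad W_*=\frac{x_*}{g(x_*)},\qquad \alpha_c=\frac{J_0}{w}\ln\frac{W}{W_*}.$$

Strict concavity of $g$ on $(0,\infty)$ gives $W_*<W$, so $\alpha_c>0$.

**Theorem 2.** *Let $I\ge1$ and $1/g'(0)<W<W_c$. For every $\delta\in(0,1)$ there are $\delta',c>0$ such that, for sufficiently small $J_0$ and large $N$, the following holds with probability at least $1-e^{-cN}$, for all $k\le n\le e^{cN}$.*

*(a) If $n-k\le(1-\delta)\alpha_cN$, the trajectory started at $u^k$ converges to a linearly stable equilibrium within distance $\delta$ of $x\xi^k$, where $x>x_*$ solves $x=W\rho^{n-k}g(x)$.*

*(b) If $n-k\ge(1+\delta)\alpha_cN$, every equilibrium within distance $\delta'$ of the line $\mathbb R\xi^k$ is linearly unstable.*

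An old item is lost when its state becomes unstable towards the newest items. This mechanism is familiar for prescribed patterns of unequal weights [22]. Theorem 2 shows that an extensive memory of this kind is also reached, and maintained, by a society that writes its own couplings.

### 4.2. Exact solution

At fixed $J_0>0$ the stored opinions differ from the news, and the differences feed back into the couplings. We now describe this effect without expanding in $J_0$.

The unknowns are a probability measure $\mu$, with Stieltjes transform $G(\zeta)=\int\mu(d\lambda)/(\zeta-\lambda)$, and two numbers $\Gamma$ and $\sigma^2$. Let $Z$ be a standard Gaussian variable, and define $\hat v$, $q$, $\chi$ and $z$ by

$$\hat v(y)=g\big(I+y+\Gamma\hat v(y)\big),\qquad q=\mathbb E\,\hat v(\sigma Z)^2,\qquad \chi=\mathbb E\,\hat v'(\sigma Z),\qquad G(z)=\chi, \tag{5}$$

with $z$ to the right of the support of $\mu$. The self-consistency equations are

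$$\Gamma=z-\frac1\chi-\int\lambda\,d\mu,\qquad \sigma^2=q\Big(\frac1{\chi^2}+\frac1{G'(z)}\Big), \tag{6}$$

and, for all large real $\zeta$,

$$\frac{w}{J_0}\big(\zeta G(\zeta)-1\big)=-\ln\Big(1-w\int\frac{F(\lambda)}{\zeta-\lambda}\,\mu(d\lambda)\Big),\qquad F(\lambda)=\frac{q}{-G'(z)}\,\frac1{(z-\lambda)^2}. \tag{7}$$

**Theorem 3.** *Let $I\ge1$, $W<W_c$ and $\Lambda=(W+W_c)/2$, and let $J_0$ be fixed and sufficiently small. Eqs. (5)–(7) have exactly one solution in which $\mu$ is supported in $[0,\Lambda]$ with mean at most $J_0$, and $\Gamma,\sigma^2\in[0,\sqrt{J_0}]$. There is $c>0$ such that, if $n/N\to\infty$ and $n\le e^{cN}$, then in probability:*

*(a) the eigenvalue distribution of $K^n$ converges to $\mu$;*

*(b) the empirical distribution of the numbers $\xi_i^{n+1}v_i^{n+1}$ converges to the law of $\hat v(\sigma Z)$;*

*(c) $\langle v^{n+1},f(K^n)v^{n+1}\rangle\to\int fF\,d\mu$ for every continuous $f$.*

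Part (c) measures how the past changes the perception of the present. A fresh item is spread evenly over the eigenvectors of the couplings. The reaction to it gives the eigenvalue $\lambda$ the weight $F(\lambda)\propto(z-\lambda)^{-2}$, and so favours what is already best remembered. Eq. (7) balances the storage of these biased reactions against forgetting.

Setting $F\equiv1$ in (7) cuts the feedback. Eq. (6) then becomes

$$\Gamma=-J_0\Big(1+\frac{\ln(1-w\chi)}{w\chi}\Big),\qquad \sigma^2=\frac{J_0q}{\chi}\Big(\frac1{1-w\chi}+\frac{\ln(1-w\chi)}{w\chi}\Big).$$

These are the reaction term and the noise variance found with replicas in [4].

## 5. Conclusions

A society that records its own reactions can keep an extensive collective memory for an exponentially long time. At small load it stays open if its imprints remain below $W_c(I)$, and one item above this value is enough to end that state permanently. In the open phase the feedback between memory and perception is described exactly by Eqs. (5)–(7).

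We have not treated dynamical noise, or couplings that move while the opinions are settling. Apart from Theorem 1 for $s\le\varepsilon N/w_+$ and its Corollary, our results need small $J_0$, and we give no numerical bound on it. It would be interesting to learn whether, at larger loads, the open phase ends where the solution of (5)–(7) disappears.

## Appendix A. The response to one item

### A.1. Preliminaries

"With high probability" (w.h.p.) means with probability at least $1-e^{-cN}$ for some $c>0$. We use three standard facts.

- **(F1)** A convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $y$ with probability at most $e^{-y^2/8\ell^2}$ [23, Thm 6.10].
- **(F2)** Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. If $\sum_i(f(\xi^{(i)})-f(\xi))^2\le\ell^2$ on $\{-1,1\}^N$, then $\mathbb Ee^{f-\mathbb Ef}\le e^{\ell^2/2}$ [23, Sec. 5.2].
- **(F3)** The singular values of an $m\times M$ matrix of independent uniform signs lie within $C_0\sqrt M+y$ of $\sqrt m$, with probability at least $1-2e^{-cy^2}$ [24, Thm 5.39].

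We also use $0<g'\le2$ and $|g''|\le1$.

**Lemma 1.** *For $I\ge1$ the minimum in (4) is attained at a point $x_c>I$. Moreover $g'(I)\le\phi'(x_c)=1/W_c$ and $\phi(x_c)\le a$.*

*Proof.* For $x>0$, we have $\phi''(x)>0$ exactly when $x<I$ and $\operatorname{artanh}(x/I)<2Ix$. This set is an interval starting at $0$. Hence $x\phi'(x)-\phi(x)$ first rises from $0$ and then decreases to $-1$. Its only positive zero $x_c$ maximizes $\phi(x)/x$. At $x=I$ it is positive, because $Ig'(0)>1>g(2I)$. Thus $x_c>I$, and $\phi'(x_c)=1/W_c\ge\phi'(0)=g'(I)$.

Put $y=x_c-I$. If $y\le I/2$, then, since $e^{x^2}\operatorname{erfc}x$ decreases,
$$1-\phi(x_c)\ge\tfrac12\operatorname{erfc}(I/2)\ge\tfrac12e^{3/4}\operatorname{erfc}I\ge1-a .$$
If $y>I/2$, then $x_c<3y$ and $x_c+I>5/2$, so
$$\phi(x_c)=x_c\phi'(x_c)\le\tfrac32\,yg'(y)+\tfrac12(x_c+I)g'(x_c+I)<0.73+0.01<g(1)\le a. \qquad∎$$

We may assume $\eta<W_c$. Set $\Lambda=W_c-\eta/2$. We choose positive constants in the order $\beta,\kappa,\tau,\varepsilon$, each as small as needed in terms of the earlier ones. In particular,

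$$\theta:=\frac{\Lambda}{W_c}+(2\Lambda+4)\beta<1,\qquad \tau\le\tau_0:=\tfrac12\beta\sqrt\kappa .$$

The constant $C_0$ depends only on $I$ and $w_\pm$. The constant $C$ may depend on everything chosen before $\tau$, and $C_\tau$ also on $\tau$. None of them depends on $\varepsilon$, $J_0$ or $N$.

Let $P_S$ be the projection on the coordinates in $S$. Let $\mathcal K$ be the set of symmetric matrices with

$$0\preceq K\preceq\Lambda,\qquad K_{ii}\le\varepsilon,\qquad \|KP_S\|\le\beta\ \text{ whenever }|S|\le\kappa N .$$

This set is closed, convex and invariant under signed permutations of the agents. In the rest of this appendix $K\in\mathcal K$ and $J=K-\operatorname{diag}K$. Then $\|J\|\le\Lambda$, $\|JP_S\|\le2\beta$, and the columns of $J$ satisfy $|J_i|^2\le(K^2)_{ii}\le\Lambda\varepsilon$.

### A.2. Uniqueness of the response

**Lemma 2.** *Suppose $|h_i|=X$ for all but $\kappa N/2$ indices, and $\|x\|,\|x'\|\le\tau_0$. Let $D$ be diagonal, with $D_i$ the average of $g'$ between $h_i+x_i$ and $h_i+x_i'$. Then $\|JD\|\le\|J\|(g'(X)+\beta)+4\beta$.*

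*Proof.* At most $\kappa N/4$ indices have $|x_i|>\beta$, and the same holds for $x'$. So $D_i\le g'(X)+\beta$ outside a set $S$ of size at most $\kappa N$. On $S$ use $D_i\le2$ and $\|JP_S\|\le2\beta$. ∎

For $X=I$ this bound is at most $\theta$, by Lemma 1. Hence $x\mapsto Jg(h+x)$ is $\theta$-Lipschitz on the ball $\mathcal B=\{\|x\|\le\tau\}$.

Call $h$ *admissible* for $K$ if $|h_i|=I$ for all but $\kappa N/2$ indices and $\|Jg(h)\|\le(1-\theta)\tau$. The map then sends $\mathcal B$ into itself and has a unique fixed point $x$ there. We write $V(K,h)=g(h+x)$. Subtracting the fixed-point equations of two admissible pairs gives

$$\|V(K,h)-V(K',h')\|\le C\big(\|(J-J')V(K,h)\|+\|h-h'\|\big). \tag{8}$$

**Lemma 3.** *Let $\xi$ be uniform on $\{-1,1\}^N$. W.h.p., $I\xi$ is admissible and every solution of $x=Jg(I\xi+x)$ lies in $\mathcal B$. The probability bound is uniform in $K\in\mathcal K$.*

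*Proof.* Let $x=Jv$ with $v=g(I\xi+x)$. Since $0\preceq K\preceq\Lambda$,
$$\langle x,v\rangle\ge\|Kv\|^2/\Lambda-\varepsilon\ge\|x\|^2/\Lambda-3\varepsilon .$$
On the other hand $v_i=\phi(x_i)+\xi_i\psi(x_i)$, where $\psi(x)=\frac12[g(x+I)-g(x-I)]$. By (4), $x\phi(x)\le x^2/W_c$ for all real $x$. Therefore

$$\Big(\frac1\Lambda-\frac1{W_c}\Big)\|x\|^2\le3\varepsilon+Y,\qquad Y=\sup_{y\in J[-1,1]^N}\frac1N\sum_i\xi_i\,y_i\psi(y_i).$$

The function $y\psi(y)$ is Lipschitz and vanishes at $0$. The contraction principle for Rademacher sums [25, Thm 4.12] allows us to replace it by $C_0y$ in the expected supremum. Thus $\mathbb EY\le C_0\mathbb E\|J\xi\|\le C_0\sqrt{\Lambda\varepsilon}$. Both $Y$ and $\|J\xi\|$ are convex and $\Lambda/\sqrt N$-Lipschitz in $\xi$. By (F1) both are w.h.p. at most $C\sqrt\varepsilon$, which proves the lemma for small $\varepsilon$. ∎

### A.3. The distortion has no preferred direction

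**Lemma 4.** *There is a map $\xi\mapsto e(K,\xi)$ on $\{-1,1\}^N$ with $\|e\|\le2\tau$, equal to $V(K,I\xi)-a\xi$ whenever $I\xi$ is admissible, such that*
$$\mathbb E\exp(y\cdot e)\le\exp(L^2|y|^2/2)\qquad\text{for all }y\in\mathbb R^N,$$
*where $L=C_\tau$.*

*Proof.* Put $\lambda(\xi)=\min\{1,(1-\theta)\tau/(a\|J\xi\|)\}$. Let $x(\xi)$ be the fixed point in $\mathcal B$ of $x\mapsto\lambda Jg(I\xi+x)$. Set $v=g(I\xi+x)$ and $e=v-a\xi$. Then $\|e\|\le2\tau$, and $e$ is odd in $\xi$, hence centred.

A superscript $(i)$ denotes evaluation at $\xi^{(i)}$. The number $\lambda$ is a $C_\tau$-Lipschitz function of $\|J\xi\|^2$, and
$$\|J\xi^{(i)}\|^2-\|J\xi\|^2=\tfrac4N\big[(J^2)_{ii}-\xi_i(J^2\xi)_i\big].$$
So $d_i=\lambda^{(i)}-\lambda$ satisfies $\sum_id_i^2\le C_\tau/N$ and $|d_i|\le C_\tau\sqrt{\varepsilon/N}$.

Let $X$ and $U$ be the matrices with columns $X_i=x^{(i)}-x$ and $U_i=v^{(i)}-v$. Then
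$$X_i=\lambda JU_i+d_iJv^{(i)} .$$
The column $U_i$ differs from $g(I\xi+x^{(i)})-g(I\xi+x)$ only in coordinate $i$, and there by at most $2$. Lemma 2 gives
$$|X_i|\le\theta|X_i|+2|J_i|+|d_i|\Lambda\sqrt N,$$
so $|X_i|\le C_\tau\sqrt\varepsilon$.

By Taylor's formula $U=DX+R+B$. Here $D=\operatorname{diag}g'(I\xi+x)$, the matrix $B$ is diagonal with $\|B\|\le2$, and $|R_{ji}|\le X_{ji}^2$. The absolute column sums of $R$ are at most $C_\tau\varepsilon$, and its absolute row sums are at most $\|X\|^2$. The Schur test gives $\|R\|\le C_\tau\sqrt\varepsilon\,\|X\|$. The matrix with columns $d_iJv^{(i)}$ has Frobenius norm at most $C_\tau$. Hence
$$\|X\|\le(\theta+C_\tau\sqrt\varepsilon)\|X\|+C_\tau .$$

For small $\varepsilon$ it follows that $\|X\|,\|U\|\le C_\tau$. Therefore $\sum_i\big(y\cdot(e^{(i)}-e)\big)^2\le(\|U\|+2)^2|y|^2$ at every $\xi$, and (F2) applies. ∎

## Appendix B. A long history below the threshold

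### B.1. Proof of Theorem 1(a)

Set $e^k=e(K^{k-1},\xi^k)$ if $K^{k-1}\in\mathcal K$, and $e^k=0$ otherwise. Let $M=\lceil\sqrt\varepsilon N\rceil$. Consider a window of at most $M$ consecutive items, and let $E$ and $\Xi$ be the matrices with columns $e^k$ and $\xi^k$ from this window.

Fix a unit vector $b$ indexed by the window, and put $T_k=\sum_{l\le k}b_le^l$. Then
$$|T_k|^2\le4\tau^2N+2\sum_{l\le k}b_l\,e^l\cdot T_{l-1}.$$
Stop at the first $k$ with $|T_k|>4\tau\sqrt N$. If such a $k$ exists, the last sum exceeds $6\tau^2N$. By Lemma 4 the stopped sum is a sub-Gaussian martingale with variance proxy $16L^2\tau^2N$. The event therefore has probability at most $e^{-\tau^2N/L^2}$.

A union bound over a $\frac12$-net of at most $5^M$ vectors $b$ gives $\|E\|\le8\tau\sqrt N$ w.h.p., provided $\varepsilon$ is small. By (F3) and a union bound over $S$, w.h.p. also

$$\|\Xi^{\mathsf T}\Xi/N-1\|\le C_0\varepsilon^{1/4},\qquad \|P_S\Xi\|^2\le C_0N\big(\kappa\ln(e/\kappa)+\sqrt\varepsilon\big)\quad\text{for all }|S|\le\kappa N. \tag{9}$$

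For small $c$, w.h.p. these bounds hold in all windows up to time $e^{cN}$, and the conclusion of Lemma 3 holds for every $k\le e^{cN}$ with $K^{k-1}\in\mathcal K$. We work on this event and show by induction that $K^n\in\mathcal K$ for $n<s$.

If $K^0,\dots,K^{n-1}\in\mathcal K$, then $v^k=a\xi^k+e^k$ for $k\le n$. Write $K^n=AA^{\mathsf T}$ and $H^n=A_0A_0^{\mathsf T}$, where $A$ and $A_0$ have columns $\sqrt{p_{nk}/N}\,v^k$ and $a\sqrt{p_{nk}/N}\,\xi^k$.

Cut the columns into windows of length $M$, numbered $j=0,1,\dots$ backwards from $n$. In window $j$ we have $p_{nk}\le w_k\varepsilon^j$. Indeed, if $J_0\le\varepsilon$, a product of $M$ factors $\rho_k$ is at most $e^{-w_-/\sqrt\varepsilon}\le\varepsilon$. If instead $w_+s\le\varepsilon N$, there is only one window. Summing over the windows gives

$$\|A-A_0\|\le C_0\tau,\qquad \|A_0\|^2\le(1+C_0\varepsilon^{1/4})\max_{k\le n}W_k,\qquad \|P_SA_0\|^2\le C_0\big(\kappa\ln(e/\kappa)+\sqrt\varepsilon\big). \tag{10}$$

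With our order of constants this yields $\|A\|^2\le\Lambda$ and $\|K^nP_S\|\le\|A\|\|P_SA\|\le\beta$. By (3), $K^n_{ii}\le\varepsilon$. Thus $K^n\in\mathcal K$.

For $k\le s$, Lemma 3 now gives uniqueness and $\|u^k-I\xi^k\|\le\tau$, and (10) gives $\|J^{k-1}-H^{k-1}\|\le C\tau$. ∎

### B.2. Proof of Theorem 2

Take $\eta=W_c-W$ and put $W'=W\rho^{n-k}$. Apply the first bound in (9) to the latest $M$ items together with item $k$. Combined with (10), this shows that w.h.p., for all $k\le n\le e^{cN}$,

$$\|J^n\|\le W+C\tau,\qquad \|J^n\xi^k-W'\xi^k\|\le C\tau. \tag{11}$$

(a) Here $W'$ exceeds $W_*$ by a margin independent of $J_0$. Since $x/g(x)$ increases, $Wg'(x)$ is below $1$ by such a margin. Take $\beta$ small compared with it. By Lemma 2, the map $u\mapsto J^ng(u)$ is a strict contraction on the ball of radius $\tau_0$ around $x\xi^k$. By (11) it moves the centre by at most $C\tau$. It therefore has a linearly stable fixed point within $C\tau$ of the centre. This point attracts every trajectory that comes within $\tau_0/2$ of the centre.

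The solution of $\dot y=-y+W'g(y)$, $y(0)=I$, comes within $\tau_0/4$ of $x$ in a bounded time. Up to that time $\|u(t)-y(t)\xi^k\|\le C\tau$, by (11) and Gronwall's inequality. This proves (a).

(b) Here $W'$ is below $W_*$ by a fixed margin. If $u$ is an equilibrium with $\|u-x\xi^k\|\le\delta'$, then $|x-W'g(x)|\le C(\delta'+\tau)$. For small $\delta'$ and $\tau$, this forces $|x|$ to be below $x_*$ by a fixed margin.

Let $D=\operatorname{diag}g'(u)$. Since $\sqrt{g'}$ is Lipschitz, (11) applied to the newest item gives
$$\langle\xi^n,D^{1/2}J^nD^{1/2}\xi^n\rangle\ge Wg'(x)-C(\delta'+\tau)>1 .$$
So the Jacobian $-1+J^nD$ has a positive eigenvalue. ∎

## Appendix C. Capture: proof of Theorem 1(b)

Put $d=\frac12\min(I,x_c-I)$ and $b=g(d)$. We may assume $\delta\le b^2/8$. Let $r$ be a large integer, fixed in Sec. C.2 in terms of $I$, $w_\pm$ and $\delta$. We choose $\tau$ after $r$.

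Multiply coordinate $i$ of every vector by $\xi_i^s$. Since $g$ is odd the equations are unchanged, and now $\xi^s=\mathbf 1$. For $k>s$,

$$K^{k-1}=AA^{\mathsf T}+\frac1N\sum_{j=s}^{k-1}p_j\,v^j(v^j)^{\mathsf T},\qquad p_j=p_{k-1,j},$$

where $A$ is the factor of $K^{s-1}$ from Appendix B, multiplied by a number in $(0,1]$. During item $k$ we write $v(t)=g(u(t))$ and $c_j(t)=\langle v^j,v(t)\rangle$.

### C.1. The item survives the next $r$ items

Sort the agents into $2^r$ groups according to $(\xi_i^{s+1},\dots,\xi_i^{s+r})$. Call a vector *simple* if it is constant on each group. W.h.p., for $s<k\le s+r$ and every simple $f\in[-1,1]^N$,

$$|\langle\mathbf 1,\xi^k\rangle|\le\tau,\qquad \|A^{\mathsf T}f\|\le C\tau,\qquad \|A^{\mathsf T}\operatorname{diag}(\xi^k)A\|\le C\tau. \tag{12}$$

The first bound is Hoeffding's inequality. For the second, return to the original coordinates. There the indicator of a group carries the signs $\xi^s$, which are independent of $A$ and of the groups. Its image under $A^{\mathsf T}$ has mean square norm at most $\varepsilon$, and (F1) applies. For the third, use (10) to replace $A$ by the latest window of $A_0$, and apply (F3) to the rows with $\xi^k_i=1$ and to those with $\xi_i^k=-1$.

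Let $\ell^s=I\mathbf 1$, and let $\ell^j=x_c\mathbf 1+I\xi^j$ for $j>s$. All their entries are at least $2d$.

**Claim.** *For $s\le j\le s+r$ there is a simple $\bar u^j\ge\ell^j$ with $\|u^j-\bar u^j\|\le C\tau$.*

For $j=s$ take $\bar u^s=\ell^s$. Suppose the claim holds for $j<k$. During item $k$, define a simple vector $\bar u(t)$ and a vector $y(t)$ by

$$\dot{\bar u}=-\bar u+I\xi^k+\sum_jp_jc_j(t)\,g(\bar u^j),\quad \bar u(0)=\bar u^{k-1};\qquad \dot y=-y+A^{\mathsf T}v,\quad y(0)=0 .$$

Subtracting these equations from (1) gives $\|u-\bar u-Ay\|\le C\tau$ at all times. Consider the initial time interval on which

$$a\,p_sc_s>x_c,\qquad c_j>0\ \text{ for all }j,\qquad \|Ay\|<\tau_0. \tag{13}$$

On this interval $\bar u(t)\ge\ell(t):=e^{-t}\ell^{k-1}+(1-e^{-t})\ell^k$.

We first bound $y$. Write $g(\bar u+Ay)=g(\bar u)+DAy$, with $D$ diagonal and $0\le D_i\le2$. By (12),
$$\|\dot y+y-A^{\mathsf T}DAy\|\le C\tau .$$
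After a bounded time $t_0$ we have $\ell(t)\ge\ell^k-\beta\mathbf 1$. From then on, outside the at most $\kappa N$ indices with $|(Ay)_i|>\beta$,
$$D_i\le g'(\ell_i^k)+2\beta=\phi'(x_c)+\xi_i^k\psi'(x_c)+2\beta .$$
Lemma 1 and (12) give $\|A^{\mathsf T}DA\|\le\Lambda/W_c+C\tau+2\beta\Lambda+2\beta\le\theta$. Gronwall's inequality up to $t_0$, and contraction afterwards, give $\|y\|\le C\tau$. Hence $\|u-\bar u\|\le C\tau$.

It follows that $c_j\ge b^2-C\tau$. Concavity of $g$ on $(0,\infty)$, the inequality $a\ge\phi(x_c)$ and (12) give
$$c_s\ge a\langle\mathbf 1,g(\ell(t))\rangle-C\tau\ge a\phi(x_c)-C\tau .$$
Since $p_s=w_s-o(1)$ and $W_c\phi(x_c)=x_c$, we obtain $ap_sc_s\ge x_c+\eta\phi(x_c)-C\tau$ for large $N$.

So all the inequalities in (13) hold with a margin throughout the interval, and the same estimates show that they hold at $t=0$. By continuity they hold for all $t$. Take $t\to\infty$ along a sequence on which $u(t)\to u^k$ and $\bar u(t)$ converges. This proves the claim.

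### C.2. The item survives for ever

Let $S_k$ be the set of agents with $u_i^j\ge d$ for all $s\le j\le k$. By the claim, $S_{s+r}$ omits at most $C\tau^2N\le\delta N/2$ agents.

Let $k>s+r$, and suppose that $S_{k-1}$ omits at most $\delta N$ agents. Put $P=\sum_{j=s}^{k-1}p_j$. From one item to the next, $P$ increases by $w_k(1-P/(J_0N))\ge0$. Hence

$$P\ge\tfrac12\min\{(k-s)w_-,\ J_0N\}. \tag{14}$$

Suppose that all $c_j\ge b^2/4$ up to time $t$. We have $K^{k-1}_{ii}\le\varepsilon+P/N$. For large $r$ and $N$, every $i\in S_{k-1}$ then satisfies
$$\sum_jp_jc_jv_i^j-I-K^{k-1}_{ii}\ge d+Pb^3/8 .$$
Therefore
$$u_i(t)\ge d+(1-e^{-t})Pb^3/8+(Ay)_i,\qquad \|Ay\|\le(1-e^{-t})\Lambda,$$
with $y$ defined as before. So at most $C_1N/P^2$ agents of $S_{k-1}$ have $u_i(t)<d$, where $C_1=64W_c^2/b^6$.

For large $r$ this number is below $\delta N$, and then $c_j(t)\ge b^2-4\delta\ge b^2/2$. This also holds at $t=0$, so by continuity it holds for all $t$. We conclude that
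$$|S_{k-1}\setminus S_k|\le\lfloor C_1N/P^2\rfloor .$$

For large $N$ the right side vanishes once $P\ge J_0N/2$. By (14), the total loss over all $k$ is at most $4C_1Nw_-^{-2}\sum_{m>r}m^{-2}$. We choose $r$ to make this at most $\delta N/2$. The induction then continues for ever, and $\bigcap_kS_k$ contains at least $(1-\delta)N$ agents. ∎

## Appendix D. The stationary state: proof of Theorem 3

We take $\eta=W_c-W$ and $\varepsilon=J_0$. Since $|K^n_{ij}|\le J_0$ always, the exceptional events of Appendix B contribute $o(1)$ to the expectations below.

### D.1. The equations have at most one solution

Let $\mathcal M$ be the set of probability measures on $[0,\Lambda]$ with mean at most $J_0$. Fix $\Lambda_1\in(\Lambda,W_c)$. For $\mu\in\mathcal M$, the function
$$m(\zeta)=\frac{\zeta G(\zeta)-1}{J_0}$$
is analytic and bounded by $1/(\Lambda_1-\Lambda)$ on $|\zeta|\ge\Lambda_1$. Let $\|\cdot\|_\infty$ be the supremum norm on this set.

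By Lemma 1, $1/g'(I)\ge W_c>\Lambda_1$. For $\chi$ in a small fixed complex disc around $g'(I)$, the equation $G(z)=\chi$ reads $z=(1+J_0m(z))/\chi$ and is solved by contraction. Thus $R(\chi)=z-1/\chi$ is analytic, is $O(J_0)$, and is $CJ_0$-Lipschitz as a function of $m$. By Cauchy's estimates the same holds for its derivatives and for the mean of $\mu$.

Eq. (6) reads $(\Gamma,\sigma^2)=\big(R(\chi)-\int\lambda\,d\mu,\ qR'(\chi)\big)$. Both components are nonnegative by Jensen's inequality. The quantities $\chi$ and $q$ are Lipschitz in $(\Gamma,\sigma^2)$, because $\hat v$ has bounded derivatives and $\partial_{\sigma^2}\mathbb Ef(\sigma Z)=\frac12\mathbb Ef''(\sigma Z)$. So for small $J_0$ the right side is a contraction from $[0,\sqrt{J_0}]^2$ into $[0,CJ_0]^2$.

Each $\mu\in\mathcal M$ therefore determines $\Gamma,\sigma^2,q,\chi,z$ uniquely. They are $CJ_0$-Lipschitz in $m$, and in particular weakly continuous in $\mu$.

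The integral in (7) equals
$$\Sigma(\zeta)=\frac{q}{-G'(z)}\,\frac{G(\zeta)-G(z)-(\zeta-z)G'(z)}{(\zeta-z)^2}.$$
By Cauchy's estimates, $\Sigma$ is $CJ_0$-Lipschitz in $m$, and $w\Sigma=W/\zeta+O(J_0)$. Hence $\|w\Sigma\|_\infty$ is bounded away from $1$. Eq. (7) continues analytically to $m=-w^{-1}\ln(1-w\Sigma)$ on $|\zeta|\ge\Lambda_1$. Two solutions satisfy $\|m-\tilde m\|_\infty\le CJ_0\|m-\tilde m\|_\infty$, so they coincide.

### D.2. The couplings are close to a delocalized matrix

**Lemma 5.** *Let $\nu>0$ be small, $N$ large and $2N/\nu\le n\le e^{cN}$. There is a random matrix $\hat K\in\mathcal K$, independent of the news after time $n$ and with a law that does not depend on $n$, such that:*

*(i) $\mathbb E\|\hat K-K^n\|_F^2\le C_\tau\nu N$;*

*(ii) for each Lipschitz $f$ there are deterministic numbers $c_N(f)$ with*
$$\max_{i,j}|f(\hat K)_{ij}-c_N(f)\delta_{ij}|\le N^{-1/2}\ln N,$$
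*except with a probability that is summable in $N$.*

*Proof.* **Construction.** Write $\xi^k=\operatorname{sign}\omega^k$, with independent standard Gaussian vectors $\omega^k$. Let $h^k$ be $I\omega^k/\nu$ with its entries truncated to $[-I,I]$. Put $B=\lceil\nu^{-2}\rceil$ and $n_j=n-(B-j)\lfloor\nu N\rfloor$ for $0\le j\le B$.

Start from $\hat K_0=0$ and $\hat v^k=0$ for $k\le n_0$. For $n_j<k\le n_{j+1}$ set $\hat v^k=V(\hat K_j,h^k)$, or $\hat v^k=0$ if $h^k$ is not admissible. Take the matrix with columns $\sqrt{p_{n_{j+1},k}/N}\,\hat v^k$, $k\le n_{j+1}$, and project it on $\{\|A\|^2\le\Lambda\}$ to obtain $\hat A$. Let $\hat K_{j+1}$ be the projection of $\hat A\hat A^{\mathsf T}$ on $\mathcal K$. Both projections are onto convex sets in the Frobenius norm, so they are 1-Lipschitz. Finally, set $\hat K=\hat K_B$.

Each $h^k$ is independent of the matrix $\hat K_j$ used with it. By (F1) and Hoeffding's inequality, all the $h^k$ are admissible w.h.p.

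**Proof of (i).** Let $d_k=\mathbb E\|\hat v^k-v^k\|^2$, so $d_k\le4$. On the event of Appendix B, for $n_j<k\le n_{j+1}$,

$$\|\hat K_j-K^{n_j}\|_F^2\le4\Lambda\sum_{l\le n_j}w\rho^{n_j-l}\|\hat v^l-v^l\|^2,\qquad \|K^{k-1}-K^{n_j}\|_F^2\le2w\Lambda\nu N. \tag{15}$$

The second bound holds because each update has trace norm at most $2w$.

By Lemma 4, the second-moment matrix of $a\xi^k+e^k$ given the past has norm at most $C_\tau$. Hence, for any matrix $Y$ determined by the past,

$$\mathbb E\|Y(a\xi^k+e^k)\|^2\le C_\tau\,\mathbb E\|Y\|_F^2/N. \tag{16}$$

Also $\mathbb E\|h^k-I\xi^k\|^2\le I^2\nu$. Inserting these bounds in (8) gives, for large $N$ and some $C_2=C_\tau$,

$$d_k\le C_2\nu+\frac{C_2}{N}\sum_{l\le n_j}w\rho^{n_j-l}d_l .$$

We have $\frac wN\sum_{l\ge0}\rho^l=J_0$ and $\frac wN\sum_{l\ge0}\rho^{l/2}\le2J_0$. Suppose $C_2J_0\le\frac14$, and take $\nu$ so small that $\rho^{\nu N/2}\ge\frac12$. Induction then gives
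$$d_k\le2C_2\nu+4\rho^{(k-n_0)/2}.$$
For small $\nu$ we have $\rho^{(n-n_0)/2}\le\nu$. The first bound in (15), with $j=B$, proves (i).

**Proof of (ii).** Here the constants $C'$ may depend on $\nu$ and $f$. Let $\hat V_j$ be the matrix with columns $\hat v^k$, $n_j<k\le n_{j+1}$.

Given $\hat K_j$, the map $\omega^k\mapsto\hat v^k$ is odd and, by (8), $C'$-Lipschitz on the admissible set. By Kirszbraun's theorem and antisymmetrization it has an odd $C'$-Lipschitz extension. So the columns of $\hat V_j$ agree w.h.p. with independent centred sub-Gaussian vectors. A net argument gives $\|\hat V_j\|\le C'\sqrt N$ w.h.p.

Let $\mathcal G$ be the set of arrays $\omega$ for which these bounds hold and all $h^k$ are admissible. For two arrays in $\mathcal G$, (8) and the construction give

$$\|\hat V_j-\hat V_j'\|_F\le C'\big(\|\omega-\omega'\|_F+\sqrt N\|\hat K_j-\hat K_j'\|_F\big),$$
$$\sqrt N\|\hat K_{j+1}-\hat K'_{j+1}\|_F\le C'\sum_{l\le j}\|\hat V_l-\hat V_l'\|_F .$$

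The number of blocks does not depend on $N$, so $\hat K$ is $C'/\sqrt N$-Lipschitz on $\mathcal G$. So is every entry of $f(\hat K)$, because $\|f(K)-f(K')\|_F\le\operatorname{Lip}(f)\|K-K'\|_F$.

Apply Gaussian concentration to a Lipschitz extension of each entry. Outside an event of probability $e^{-c\ln^2N}$, every entry is within $\frac13N^{-1/2}\ln N$ of a constant. The construction commutes with signed permutations of the agents. Hence the diagonal entries have a common law, and the off-diagonal entries have symmetric laws. This gives (ii). ∎

### D.3. The response to delocalized couplings

We use the following special case of [20, Thm 2], which extends [19].

**Theorem (Dudeja, Sen and Lu).** *Let $\Psi_1,\dots,\Psi_T$ be deterministic symmetric matrices of bounded norm, with $\operatorname{tr}\Psi_l\Psi_m\to\Omega_{lm}$. Suppose that the entries of $\Psi_l$ and of $\Psi_l\Psi_m-(\operatorname{tr}\Psi_l\Psi_m)1$ are uniformly $O(N^{-1/2+\epsilon})$ for every $\epsilon>0$. Let $Q$ be a diagonal matrix of independent uniform signs. Let $f_1$ be constant, let $f_2,\dots,f_T$ be Lipschitz, and put $x^l=Q\Psi_lQf_l(x^{l-1})$. Let $(Z_l)$ be centred Gaussian with*
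$$\mathbb EZ_lZ_m=\Omega_{lm}\,\mathbb Ef_l(Z_{l-1})f_m(Z_{m-1}),$$
*and assume $\mathbb EZ_mf_l(Z_{l-1})=0$ for $m<l$. Then the joint empirical distribution of the coordinates of $(x^l)$ converges to the law of $(Z_l)$, in probability and in the Wasserstein-2 sense.*

Pass to a subsequence along which $c_N(f)$ converges for all polynomials $f$. By Lemma 5(ii), the eigenvalue distribution of $\hat K$ converges almost surely to some $\hat\mu\in\mathcal M$. The same lemma shows that, almost surely, any finite family of smooth functions of $\hat K$, centred to have zero trace, satisfies the hypotheses above. We condition on the matrices $\hat K$. Let $\Gamma,\sigma^2,q,\chi,z,F$ be the quantities that Sec. D.1 attaches to $\hat\mu$.

For a fresh item $\xi$, put $Q=\operatorname{diag}\xi$, $\tilde K=Q\hat KQ$ and $\tilde J=\tilde K-\operatorname{diag}\tilde K$. Since $g$ is odd, $QV(\hat K,I\xi)=V(\tilde K,I\mathbf 1)$. The news itself thus supplies the random signs that the theorem needs. We compute this response with the iteration of Çakmak and Opper [21]. Let

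$$\Psi=\chi^{-1}\big[(z-\hat K)^{-1}-\operatorname{tr}(z-\hat K)^{-1}\big],\qquad \varphi(y)=\hat v(y)/\chi-y .$$

By (5) and (6),

$$\mathbb E\varphi'(\sigma Z)=0,\qquad \mathbb E\varphi(\sigma Z)^2=\frac q{-G'(z)}=:c_*^2,\qquad \operatorname{tr}\Psi^2\to\Omega=\frac{\sigma^2}{c_*^2}=O(J_0).$$

Apply the theorem with $\Psi_l=\Psi$, $f_1=c_*$ and $f_l=\varphi$ for $l\ge2$. Every $Z_l$ has variance $\sigma^2$, and the orthogonality condition follows by Gaussian integration by parts. For small $J_0$,
$$\mathbb E(Z_{l+1}-Z_l)^2\le\Omega\operatorname{Lip}(\varphi)^2\,\mathbb E(Z_l-Z_{l-1})^2\le\tfrac12\,\mathbb E(Z_l-Z_{l-1})^2 .$$

Write $\approx$ for equality up to an error that vanishes in probability as $N\to\infty$ and then $l\to\infty$. Then $x^{l+1}\approx x^l$. Put $y=\varphi(x^l)$ and $\tilde v=\hat v(x^l)=\chi(y+x^l)$. The definition of $x^{l+1}$ gives
$$(z-\tilde K)^{-1}y\approx\chi(y+x^{l+1})\approx\tilde v .$$
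Hence $\tilde K\tilde v\approx(z-1/\chi)\tilde v+x^l$. The diagonal entries of $\tilde K$ converge uniformly to the mean of $\hat\mu$. Therefore $\tilde x=x^l+\Gamma\tilde v$ satisfies
$$\tilde v=g(I\mathbf 1+\tilde x),\qquad \tilde J\tilde v\approx\tilde x .$$

Moreover $\|\tilde x\|\le\sigma+\Gamma+o(1)<\tau$. So $\tilde x$ is an approximate fixed point of the contraction of Sec. A.2, and $V(\tilde K,I\mathbf 1)\approx\tilde v$. This is statement (b) for $\hat K$.

For (c), let $f$ be smooth and put $f_z(\lambda)=f(\lambda)/(z-\lambda)^2$. Replace the matrix in step $l+1$ by $f_z(\hat K)-\operatorname{tr}f_z(\hat K)$. The new iterate is asymptotically orthogonal to $y$, because $\mathbb E\varphi'(\sigma Z)=0$. Therefore

$$\langle\tilde v,f(\tilde K)\tilde v\rangle\approx\langle y,f_z(\tilde K)y\rangle\approx c_*^2\int f_z\,d\hat\mu=\int fF\,d\hat\mu .$$

### D.4. Closing the equations

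We decrease $c$ so that the earlier results apply up to time $n+N+1$. From any subsequence extract a further one with two properties. The mean eigenvalue distribution of $K^n$ converges to some $\mu\in\mathcal M$, and the limits $\hat\mu$ of Sec. D.3 exist for a sequence $\nu\to0$. By Lemma 5(i) and the Hoffman–Wielandt inequality, $\hat\mu\to\mu$ as $\nu\to0$.

Apply Lemma 5 at any time $k\in[n,n+N]$. The law of $\hat K$ is the same for all these $k$. By (8) and (16), the vectors
$$v^{k+1}-V(\hat K,I\xi^{k+1})\qquad\text{and}\qquad\big(f(K^k)-f(\hat K)\big)v^{k+1}$$
have mean square norm $O(\nu)$ for Lipschitz $f$. Let $N\to\infty$ and then $\nu\to0$, and use the continuity in $\mu$ proved in Sec. D.1. We find that (a)–(c) hold uniformly for $k\in[n,n+N]$, with the parameters attached to $\mu$. Continuous $f$ follow by uniform approximation on $[0,\Lambda]$.

It remains to show that $\mu$ satisfies (7). For real $\zeta>\Lambda+2w$, Eq. (2) and the determinant formula for a rank-one update give, on the event of Appendix B,

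$$\ln\frac{\det(\zeta-K^{k+1})}{\det(\zeta-K^k)}=\frac w{J_0}\operatorname{tr}\big[K^k(\zeta-K^k)^{-1}\big]+\ln\Big(1-w\big\langle v^{k+1},(\zeta-K^k)^{-1}v^{k+1}\big\rangle\Big)+O(1/N).$$

Average over $n\le k<n+N$. The left side telescopes to $\operatorname{tr}\ln(\zeta-K^{n+N})-\operatorname{tr}\ln(\zeta-K^n)$, which tends to $0$ by (a). The terms on the right are bounded. By (a) and (c), their average tends to
$$\frac w{J_0}\big(\zeta G(\zeta)-1\big)+\ln\big(1-w\Sigma(\zeta)\big).$$

This is (7), so a solution exists. By Sec. D.1 it is unique. All subsequential limits therefore agree, and the full sequence converges. ∎

## References

[1] C. Castellano, S. Fortunato, V. Loreto, Rev. Mod. Phys. 81 (2009) 591.

[2] M. W. Macy, J. A. Kitts, A. Flache, S. Benard, in: *Dynamic Social Network Modeling and Analysis* (2003) 162.

[3] G. Boschi, C. Cammarota, R. Kühn, Physica A 558 (2020) 124909.

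[4] G. Boschi, C. Cammarota, R. Kühn, *Opinion dynamics with emergent collective memory: the impact of a long and heterogeneous news history*, arXiv:2011.02445.

[5] J. J. Hopfield, Proc. Natl. Acad. Sci. USA 81 (1984) 3088.

[6] D. J. Amit, H. Gutfreund, H. Sompolinsky, Ann. Phys. 173 (1987) 30.

[7] J.-P. Nadal, G. Toulouse, J.-P. Changeux, S. Dehaene, Europhys. Lett. 1 (1986) 535.

[8] G. Parisi, J. Phys. A 19 (1986) L617.

[9] J. L. van Hemmen, G. Keller, R. Kühn, Europhys. Lett. 5 (1988) 663.

[10] A. Lepre, *Thermodynamics of forgetting in a bounded Hopfield network*, arXiv:2611.08258.

[11] C. M. Newman, Neural Networks 1 (1988) 223.

[12] A. Bovier, V. Gayrard, Probab. Theory Relat. Fields 107 (1997) 61.

[13] M. E. Hasselmo, Neural Networks 7 (1994) 13.

[14] A. Greenstein-Messica, E. Ruppin, Neural Comput. 10 (1998) 451.

[15] A. Treves, E. T. Rolls, Hippocampus 2 (1992) 189.

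[16] D. W. Dong, J. J. Hopfield, Network 3 (1992) 267.

[17] D. G. Clark, L. F. Abbott, Phys. Rev. X 14 (2024) 021001.

[18] Y. Hara, Y. Kabashima, *DMFT analysis of Hopfield network with plasticity*, arXiv:2605.22254.

[19] R. Dudeja, Y. M. Lu, S. Sen, *Universality of approximate message passing with semirandom matrices*, Ann. Probab. 51 (2023); arXiv:2204.04281.

[20] R. Dudeja, S. Sen, Y. M. Lu, *Spectral universality of regularized linear regression with nearly deterministic sensing matrices*, IEEE Trans. Inf. Theory 70 (2024); numbering as in arXiv:2208.02753.

[21] B. Çakmak, M. Opper, Phys. Rev. E 99 (2019) 062140.

[22] L. Viana, J. Physique 49 (1988) 167.

[23] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[24] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.

[25] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
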